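# Spectral Projectors and Eigenvectors of a Matrix in Logarithmically Many Rounds of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperpower iterations invert a matrix with condition number $\kappa$, to fixed accuracy, in $O(\log\kappa)$ consecutive matrix products. We obtain such bounds for spectral problems of nonnormal matrices, allowing polylogarithmically many independent products in each round. For a normalized pencil whose resolvent is bounded by $\kappa$ on the unit circle, we compute the spectral projector and the associated outer generalized inverse within $\epsilon$ in $O(\log\kappa+\log\log(1/\epsilon))$ rounds. This order is optimal for schemes with fixed coefficients. Our main algorithm is randomized. With probability at least $1-13/n$, it diagonalizes an arbitrary $n\times n$ matrix of norm at most one with backward error $\delta$. It uses $O(\log(n/\delta))$ rounds, $O(\log^{2+\eta}(n/\delta))$ products for any fixed $\eta>0$, and numbers of $O(\log(n/\delta))$ bits. Neither algorithm calls an inversion or factorization routine.

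## 1. The Subject, Earlier Work, and Our Progress

### 1.1. Outer inverses whose subspaces are not given

The outer inverse $A^{(2)}_{T,S}$ is the solution of $XAX=X$ with range $T$ and null space $S$. The hyperpower iterations
$$X\leftarrow X(I+R+\dots+R^{p-1}),\qquad R=I-AX,$$
compute it by matrix products alone, starting from a suitable matrix that already has this range and null space. Pan, Soleymani and Zhao [18] reached the order $p=18$ with seven products per loop. See Sao [20] for more efficient kernels.

In many problems $T$ and $S$ are the invariant subspaces belonging to two parts of the spectrum, and finding them is the whole difficulty. This is so for the matrix sign function [10], for algebraic Riccati equations [5], and for the eigenvalue problem itself. The paper [18] ends by proposing to accelerate the iterations for other matrix equations. We ask whether these problems can be solved by matrix products in as few consecutive steps as inversion, up to a constant factor.

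### 1.2. Notation and the measures of cost

The norm $\|\cdot\|$ is the spectral norm, $\mathrm i=\sqrt{-1}$, and $C$ denotes a sufficiently large absolute constant, not always the same. We identify a Hermitian matrix with its quadratic form and write $\preceq$ for the semidefinite order. The relation $Y\approx_\tau Z$ means $e^{-\tau}Z\preceq Y\preceq e^{\tau}Z$.

A *round* is a set of independent products of $n\times n$ matrices. Larger products are split into blocks. Between rounds we may form linear combinations and conjugate transposes. A *scheme with fixed coefficients* uses nothing else, and its coefficients do not depend on the input matrices. The algorithm of Section 6 also uses random numbers, entrywise operations, column norms and comparisons.

Throughout, $0<\eta\le1$ is fixed, and the constants in the bounds on rounds depend on it. The bound $\kappa$ is given to the algorithms.

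### 1.3. The known algorithms

Schulz's iteration ($p=2$) inverts a matrix in $O(\log\kappa+\log\log(1/\epsilon))$ rounds [16, 17]. For Hermitian matrices, similar iterations give a spectral projector [17, 10].

For nonnormal matrices one uses Newton's sign iteration [10], cyclic reduction and doubling [5], or the inverse-free iteration of Malyshev and of Bai, Demmel and Gu [12, 2]. Each performs about $\log\kappa$ consecutive inversions or QR factorizations. Replacing these by iterations of Schulz's type takes on the order of $\log^2\kappa$ rounds. Trapezoidal quadrature of the resolvent needs only $O(\log\kappa)$ rounds, but about $\kappa$ nodes. Nesting a bounded number of smaller quadratures still takes a power of $\kappa$ products.

Banks, Garza-Vargas, Kulkarni and Srivastava [3] diagonalize any matrix with backward error $\delta$ at the arithmetic cost of $O(\log^2(n/\delta))$ products, using $O(\log^4(n/\delta)\log n)$ bits. Their spectral bisection has about $\log n$ consecutive levels, each calling a sign iteration, which in turn calls an inversion routine. With Schulz's iteration as that routine, three logarithmic loops are nested.

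See [7] for pencils, [21] for the precision needed in the Hermitian case, and [6] for deterministic regularization. For Hermitian matrices, Ben-Or and Eldar [4] reach parallel time $O(\log^2n)$ with about $n^{\omega+1}$ operations, where $\omega$ is the exponent of matrix multiplication.

### 1.4. Our results

We remove the nesting of these loops.

1. **One projector.** Let $\|[A\ B]\|\le1$ and $\|(zB-A)^{-1}\|\le\kappa$ for $|z|=1$. A scheme with fixed coefficients computes the spectral projector and the outer inverse within $\epsilon$ in $O(\log\kappa+\log\log(1/\epsilon))$ rounds, with polylogarithmically many products (Theorem 4.1). No such scheme can lower the order of the number of rounds (Theorem 7.1).
2. **All projectors.** Let a matrix of norm at most one have eigenvector condition number at most $\kappa\ge n$ and eigenvalue gaps at least $1/\kappa$. A randomized algorithm computes its eigendecomposition within $\epsilon$ in $O(L)$ rounds, with $O(L^{2+\eta})$ products and $O(L)$ bits, where $L=\log(\kappa/\epsilon)$ (Theorem 6.1).
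3. **Arbitrary matrices.** Every matrix of norm at most one can be diagonalized with backward error $\delta$, with probability at least $1-13/n$, within the same bounds for $L=\log(n/\delta)$ (Theorem 6.2).

The proofs rest on two ideas. First, we write a rational iteration for a nonnormal matrix as a monotone recurrence for positive definite forms. All its inversions can then proceed simultaneously, and their relative errors only add up. Second, we apply this to a chaotic iteration, namely Newton's sign step followed by a quarter turn. The resulting form is an inner product in which the given matrix is nearly normal, so no spectral bisection is needed.

Several ingredients come from earlier work. The monotonicity of Schur complements is classical [1]. Continuation in a diagonal shift for Schulz's iteration appears in Pan [15], and Reif [19] pipelined Newton's iteration through a recursive factorization. The plan of making a matrix normal by similarities goes back to Eberlein [8], who used a different method. The chaotic map is an example of Lattès [13]. Our treatment of nearly normal matrices simulates quantum phase estimation [9], an idea also used in [4].

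### 1.5. Organization of the paper

Section 2 presents the pipelined iteration, and Section 3 analyzes its convergence and rounding errors. Section 4 treats one projector. Section 5 makes a matrix nearly normal, and Section 6 completes the diagonalization. Section 7 discusses efficiency, and Section 8 states what remains open.

## 2. The Pipelined Iteration

Let $Q(u,v)$ be a positive semidefinite form on pairs of vectors in $\mathbb C^n$. We use two transformations of such forms:
$$\Phi(Q)(x,y)=\min_w\big[Q(x,w)+Q(w,y)\big],\tag{2.1}$$
$$\Psi(Q)(x,y)=\min_w\Big[Q\Big(w,\frac{x}{2\mathrm i}\Big)+Q\Big(\frac{x}{2\mathrm i},\,y-w\Big)\Big].\tag{2.2}$$
The first is a step of cyclic reduction. Let $\Theta$ denote either one.

Each formula splits a pair $(x,y)$ into two pairs by means of a new vector $w$. Repeat the splitting for $k$ generations. This gives $2^k$ pairs, which depend linearly on $x$, $y$ and a list $\mathbf w$ of $2^k-1$ new vectors. Let $E_k(Q)(x,y,\mathbf w)$ be the sum of $Q$ over these pairs, and put $D_k(Q)(\mathbf w)=E_k(Q)(0,0,\mathbf w)$. Then
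$$\Theta^k(Q)(x,y)=\min_{\mathbf w}E_k(Q)(x,y,\mathbf w).$$
In matrix terms, if the pivot $D_k(Q)$ is nonsingular,
$$E_k(Q)=\begin{bmatrix}E_{11}&E_{12}\\E_{12}^*&D_k(Q)\end{bmatrix},\qquad \Theta^k(Q)=E_{11}-E_{12}D_k(Q)^{-1}E_{12}^*.\tag{2.3}$$
The blocks of $E_k(Q)$ are linear combinations of the four blocks of $Q$, so forming them takes no products.

**Lemma 2.1.**

(a) *The maps $E_k$, $D_k$ and $\Theta^k$ preserve $\preceq$ and commute with multiplication by positive scalars. Hence they preserve $\approx_\tau$.*

(b) $3^{-k}I\preceq E_k(I)\preceq3^kI$.

(c) *If $k+g\le K$, then $D_g(\Theta^k(Q))$ is obtained from $D_K(Q)$ by setting some variables to zero and minimizing over some others. The choice of these variables does not depend on $Q$.*

**Proof.** Part (a) follows from the definitions.

For $k=1$, the form in (b) is either $\|x\|^2+\|y\|^2+2\|w\|^2$ or $\frac12\|x\|^2+\|w\|^2+\|y-w\|^2$. Both have their eigenvalues in $[1/3,3]$. Induction on $k$ gives (b).

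For (c), choose one pair in generation $K-k-g$. Set to zero all variables except those introduced in splitting this pair and its descendants. What remains is $D_{k+g}(Q)$. Now minimize over the variables of the last $k$ generations. $\square$

Our aim is to compute $\Theta^K(Q)$. Assume that
$$2^{-\beta}I\preceq Q\preceq2I,\qquad D_K(Q)\succeq\sigma I,\qquad 0<\sigma\le1,\qquad \beta\ge\max\{4,K,\log_2(1/\sigma)\}.\tag{2.4}$$

Put $g=\lceil(\eta/3)\log_2\beta\rceil$. Divide the $K$ generations into $s=\lceil K/g\rceil$ groups of sizes $g_1,\dots,g_s\le g$. Let $J\ge2$ be the least integer with $3^K\beta^{-(J-1)}\le\sigma$, and define
$$Q_{0,0}=3I,\qquad Q_{j,0}=Q+\beta^{-j}I\quad(0<j<J),\qquad Q_{J,0}=Q,$$
$$Q_{j,k}=\Theta^{g_k}(Q_{j,k-1}),\qquad D_{j,k}=D_{g_k}(Q_{j,k-1})\qquad(1\le k\le s).$$
Thus $Q_{J,s}=\Theta^K(Q)$.

We compute approximations $\widetilde Q_{j,k}$ to $Q_{j,k}$ and $X_{j,k}$ to $D_{j,k}^{-1}$. The matrices $\widetilde Q_{j,0}$ come from the input. The matrices $X_{0,k}=D_{0,k}^{-1}$ are constants, whose blocks are scalar multiples of $I$.

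**Task $(j,k)$**, for $1\le j\le J$ and $1\le k\le s$. Form $E_{g_k}(\widetilde Q_{j,k-1})$, with blocks $E_{11},E_{12},D$ as in (2.3). Then perform
$$\left\{\begin{array}{l}
X\leftarrow X_{j-1,k}/4,\\[1mm]
X\leftarrow2X-XDX\quad(\lceil C\log\beta\rceil\text{ times}),\\[1mm]
X_{j,k}=X,\qquad\widetilde Q_{j,k}=E_{11}-E_{12}XE_{12}^*.
\end{array}\right.\tag{2.5}$$

This task depends only on the tasks $(j-1,k)$ and $(j,k-1)$. We therefore run all tasks with the same value of $j+k$ simultaneously.

## 3. Convergence and Numerical Stability

We allow an additive error in every matrix operation. Matrices that should be Hermitian are replaced by their Hermitian parts. The second iteration in the next lemma, taken from [14], is needed in Section 6.

**Lemma 3.1.** *Let $\beta\ge2$ and $2^{-\beta}I\preceq D\preceq2^\beta I$. Consider either of the iterations*
$$X\leftarrow2X-XDX,\qquad R=I-D^{1/2}XD^{1/2},\tag{3.1}$$
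$$F\leftarrow\tfrac12F(3I-F^*DF),\qquad R=I-F^*DF.\tag{3.2}$$
*Suppose that initially $\|R\|\le1-\mu$ with $\mu\ge2^{-\beta}$. Then $\|R\|\le2^{-\beta}$ after $O(\log(1/\mu)+\log\beta)$ loops and from then on. This holds even if every operation has an error of norm up to $2^{-C\beta}$.*

**Proof.** An exact loop replaces $R$ by $R^2$ or by $R^2(3I+R)/4$, respectively. As long as $\|R\|\le1$, both $\|X\|$ and $\|F\|^2$ are at most $2^{\beta+1}$. For large $C$, a perturbed loop therefore replaces a bound $r\le1$ on $\|R\|$ by $r^2+2^{-4\beta}$.

This is at most $r^{3/2}$ when $2^{-\beta}\le r\le1-2^{-\beta}$, and at most $2^{-\beta}$ when $r\le2^{-\beta}$. After $m$ loops we thus have $\|R\|\le\max\{2^{-\beta},\exp(-\mu(3/2)^m)\}$. $\square$

**Theorem 3.1.** *Assume (2.4), and put $\ell=K+\log_2(1/\sigma)+\log_2\beta$. Iteration (2.5) uses $O(\ell)$ rounds and $O(\ell^2\beta^\eta)$ products, and its output satisfies*
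$$\widetilde Q_{J,s}\approx_\tau\Theta^K(Q),\qquad\tau=2^{-\beta}.$$
*This holds even if the input and every operation have errors of norm up to $2^{-C\beta}$. In particular, fixed-point numbers of $O(\beta+\log n)$ bits suffice.*

**Proof.** We first compare consecutive pivots. For $1\le j<J$ we have $Q_{j,0}\preceq Q_{j-1,0}\preceq3\beta Q_{j,0}$, and hence
$$D_K(Q_{j,0})\preceq D_K(Q_{j-1,0})\preceq3\beta D_K(Q_{j,0}).$$
The same holds for $j=J$, because $\beta^{-(J-1)}D_K(I)\preceq\sigma I\preceq D_K(Q)$. Lemma 2.1(c) now gives
$$D_{j,k}\preceq D_{j-1,k}\preceq3\beta D_{j,k}\qquad\text{for all }j,k\ge1.\tag{3.3}$$
By Lemma 2.1(a,b), all the matrices $Q_{j,k}$, $D_{j,k}$ and $E_{g_k}(Q_{j,k-1})$ have their eigenvalues in
$$[\,2^{-\beta}3^{-K},\ 3^{K+1}\,]\subset[\,2^{-3\beta},\ 2^{3\beta}\,].\tag{3.4}$$

Put $\tau_0=\tau/(K+1)$. We prove by induction on $j+k$ that
$$\widetilde Q_{j,k}\approx_{(k+1)\tau_0}Q_{j,k},\qquad X_{j,k}\approx_{\ln2}D_{j,k}^{-1}.\tag{3.5}$$
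The initial matrices satisfy these relations by (3.4).

In task $(j,k)$, the induction hypothesis and Lemma 2.1(a) give $D\approx_\tau D_{j,k}$. Together with (3.3) and the hypothesis on $X_{j-1,k}$, this puts the eigenvalues of $D^{1/2}(X_{j-1,k}/4)D^{1/2}$ in $[1/(48\beta),1]$.

Apply Lemma 3.1 with a large constant multiple of $\beta$ in place of $\beta$. After $O(\log\beta)$ loops the residual is below any prescribed constant power of $2^{-\beta}$. This proves the second relation in (3.5).

By (3.4), the absolute error of $\widetilde Q_{j,k}$ as an approximation to $\Theta^{g_k}(\widetilde Q_{j,k-1})$ is then also below any prescribed constant power of $2^{-\beta}$. So is its relative error. Hence
$$\widetilde Q_{j,k}\approx_{\tau_0}\Theta^{g_k}(\widetilde Q_{j,k-1})\approx_{k\tau_0}Q_{j,k},$$
where the last step is Lemma 2.1(a). This completes the induction.

Finally, $J\log\beta=O(\ell)$. Each task takes $O(\log\beta)$ rounds and $O(8^g\log\beta)$ products. The totals are $O((J+s)\log\beta)=O(\ell)$ rounds and $O(Js\,8^g\log\beta)=O(\ell^2\beta^\eta)$ products. All entries have modulus $2^{O(\beta)}$, which gives the bound on the number of bits. $\square$

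## 4. One Spectral Projector and Its Outer Inverse

Suppose that $\kappa\ge2$ and
$$\|[A\ B]\|\le1,\qquad\|(zB-A)^{-1}\|\le\kappa\quad\text{for }|z|=1.\tag{4.1}$$
On the unit circle write $(zB-A)^{-1}=\sum_{j\in\mathbb Z}F_jz^{-j}$. Then $P=F_1B$ is the right spectral projector for the eigenvalues inside the circle. By the Weierstrass canonical form, $X=-F_0$ is an outer inverse of $A$ with $XA=I-P$.

If $B=\rho I$ and all nonzero eigenvalues of $A$ have modulus greater than $\rho>0$, then $X$ is the Drazin inverse. If $A=(I-M)/2$ and $B=(I+M)/2$, then $2P-I=\operatorname{sign}(M)$.

**Theorem 4.1.** *Assume (4.1), let $0<\epsilon\le1/4$, and put $\ell=\log_2\kappa+\log_2\log_2(1/\epsilon)$. A scheme with fixed coefficients, independent of $n$, computes $P$ and $X$ within $\epsilon$ in $O(\ell)$ rounds and $O(\ell^2\log^\eta(\kappa/\epsilon))$ products. Numbers of $O(\log(n\kappa/\epsilon))$ bits suffice.*

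**Proof.** The resolvent is bounded by $2\kappa$ within distance $1/(2\kappa)$ of the circle. Hence $\|F_j\|\le2\kappa(1+\frac1{2\kappa})^{-|j|}$.

For $N=2^K$ consider the block circulant system
$$Bu_{j+1}-Au_j=0\quad(0\le j<N),\qquad Bu_0-Au_N=I.$$
Its solution is $u_j=\sum_{p\equiv j+1}F_p$, with the congruence taken modulo $N+1$. We can therefore choose $N=O(\kappa\log(\kappa/\epsilon))$ so that $u_0$ and $u_N$ are within $\epsilon/4$ of $F_1$ and $F_0$. Then $K=O(\ell)$.

Let $\mathcal L$ be the matrix of the system. The discrete Fourier transform and (4.1) give $\kappa^{-2}I\preceq\mathcal L^*\mathcal L\preceq2I$. Put $Q_0(u,v)=\|Bv-Au\|^2$ and $W=[B\ \ {-A}]$. Eliminating $u_1,\dots,u_{N-1}$ from the normal equations yields
$$\begin{bmatrix}u_0\\u_N\end{bmatrix}=Y^{-1}W^*,\qquad Y=\Phi^K(Q_0)+W^*W.$$
Here $Y$ is a Schur complement of $\mathcal L^*\mathcal L$, and $D_K(Q_0)$ is a principal submatrix of it. Both lie between $\kappa^{-2}I$ and $2I$.

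Replace $Q_0$ by $Q=Q_0+tI$ with $t=\epsilon/(C\kappa^4)$. This adds to $\mathcal L^*\mathcal L$ a matrix between $0$ and $2tI$. It therefore changes $Y$ by a factor of at most $1+2t\kappa^2$ in the semidefinite order.

Apply Theorem 3.1 to $Q$ with $\sigma=\kappa^{-2}$ and $\beta=C\log(\kappa/\epsilon)$. We obtain $\widetilde Y\approx_\tau Y$ with $\tau\le\epsilon/(8\kappa^2)$, so that $\|\widetilde Y^{-1}-Y^{-1}\|\le\epsilon/4$. Finally invert $\widetilde Y$ by (3.1), starting from $I/4$. By Lemma 3.1 this takes $O(\ell)$ further rounds. $\square$

## 5. An Iteration That Makes a Matrix Nearly Normal

In this section and the next we assume that
$$M=V\Lambda V^{-1},\quad\|M\|\le1,\quad\|V\|\,\|V^{-1}\|\le\kappa,\quad|\lambda_p-\lambda_q|\ge1/\kappa\ \ (p\ne q),\tag{5.1}$$
where $\Lambda=\operatorname{diag}(\lambda_p)$ and $\kappa\ge n\ge2$. We seek an inner product in which the columns of $V$ are nearly orthogonal.

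Let $0<\varrho\le1/4$ be the absolute constant chosen in Lemma 5.2 below, and draw $\xi$ uniformly from the unit disc. Define
$$\left\{\begin{array}{l}
Q_0(u,v)=\frac14\big\|v-\big(I+\varrho(M+\xi I)\big)u\big\|^2,\\[1mm]
Q_k=\Psi^k(Q_0),\\[1mm]
H_K(x)=Q_K(x,0)+Q_K(0,x).
\end{array}\right.\tag{5.2}$$
Note that $0\preceq Q_0\preceq I$. We write $\hat u=V^{-1}u$ and $z_p=1+\varrho(\lambda_p+\xi)$.

**Lemma 5.1.** *We have $Q_k(u,v)=e^*W_k^{-1}e$ with $e=B_k\hat v-A_k\hat u$. Here $A_0=\operatorname{diag}(z_p)$, $B_0=I$, $W_0=4(V^*V)^{-1}$, and*
$$A_{k+1}=A_k^2+B_k^2,\quad B_{k+1}=2\mathrm iA_kB_k,\quad W_{k+1}=4(A_kW_kA_k^*+B_kW_kB_k^*).\tag{5.3}$$

**Proof.** The case $k=0$ is the definition. By induction, $A_k$ and $B_k$ are diagonal and have no common zero on the diagonal, so $W_k\succ0$.

In (2.2) the two pairs have the residuals
$$e_1=B_k\hat x/(2\mathrm i)-A_k\hat w,\qquad e_2=B_k(\hat y-\hat w)-A_k\hat x/(2\mathrm i).$$
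They satisfy
$$2\mathrm i(A_ke_2-B_ke_1)=B_{k+1}\hat y-A_{k+1}\hat x=:e.$$
As $w$ varies, $(e_1,e_2)$ runs through all solutions of this equation. Indeed, the solutions of $A_ke_2=B_ke_1$ are exactly the pairs $(A_k\hat w,B_k\hat w)$.

The minimum of $e_1^*W_k^{-1}e_1+e_2^*W_k^{-1}e_2$ under this linear constraint is $e^*W_{k+1}^{-1}e$. $\square$

Formulas (5.3) serve only for the analysis, since the entries can grow doubly exponentially with $k$.

The ratios $z=a/b$ of corresponding diagonal entries of $A_k$ and $B_k$ evolve by the map
$$f(z)=\frac1{2\mathrm i}\Big(z+\frac1z\Big).$$
For points $z=a/b$ and $z'=a'/b'$ of the Riemann sphere, put
$$c(z,z')=\frac{|a\bar a'+b\bar b'|}{\sqrt{|a|^2+|b|^2}\,\sqrt{|a'|^2+|b'|^2}}.$$
This function is continuous and at most one, with equality only for $z=z'$. The last formula in (5.3) multiplies the $(p,q)$ entry of $W_k$ by $4(a_p\bar a_q+b_p\bar b_q)$. Since $W_0\succ0$, it follows that
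$$\frac{|(W_K)_{pq}|}{\sqrt{(W_K)_{pp}(W_K)_{qq}}}\le\prod_{k<K}c\big(f^k(z_p),f^k(z_q)\big),\tag{5.4}$$
where $f^k$ denotes the $k$th iterate. We next show that this product is exponentially small.

**Lemma 5.2.** *There are absolute constants $0<\varrho\le1/4$ and $c_0<1$ with the following property. For $p\ne q$ and $K=8m$, the product in (5.4) is at most $c_0^{m/2}$, except with probability at most $C\kappa^2e^{-m/32}$.*

**Proof.** A suitable constant multiple $\wp$ of the Weierstrass function of the lattice $\mathbb Z[\mathrm i]$ satisfies
$$\wp'^2=\text{const}\cdot(\wp^3+\wp),\qquad\wp((1+\mathrm i)\zeta)=f(\wp(\zeta)).$$
The second identity is the addition theorem combined with $\wp(\mathrm i\zeta)=-\wp(\zeta)$; see also [13]. Moreover, $\wp(\zeta)=\wp(\zeta')$ holds only if $\zeta+\zeta'$ or $\zeta-\zeta'$ lies in the lattice.

Let $h$ be a local inverse of $\wp$ near $z=1$. Its derivative is a nonzero multiple of $(z^3+z)^{-1/2}$, so $h'(1)\neq0$ and $h''(1)\ne0$. Choose $\varrho$ so small that on the disc $|z-1|\le2\varrho$,
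$$|h'(z)-h'(1)|\le\tfrac12|h'(1)|,\qquad|h''(z)-h''(1)|\le\tfrac12|h''(1)|.$$

Consider $\omega_\pm(\xi)=h(z_p)\pm h(z_q)$ on the unit disc. Up to a relative error of at most $1/2$, their derivatives equal the constants $2\varrho h'(1)$ and $\varrho^2(\lambda_p-\lambda_q)h''(1)$. Both maps are therefore injective, with derivatives of modulus at least $1/(C\kappa)$. Their images lie in a fixed bounded set. Consequently each of $\omega_\pm$, taken modulo the lattice, has a probability density bounded by $C\kappa^2$.

If $\omega$ is uniform modulo the lattice, the base-16 digits of the fractional part of $\operatorname{Re}\omega$ are independent and uniform. If digit number $j+1$ is neither $0$ nor $15$, then $16^j\omega$ is at distance at least $1/16$ from the lattice. By Hoeffding's inequality, the probability that more than $m/4$ of the first $m$ digits equal $0$ or $15$ is at most $e^{-m/32}$.

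Hence, except with probability $C\kappa^2e^{-m/32}$, there are at least $m/2$ indices $j<m$ for which both points $16^j\omega_\pm$ are at distance at least $1/16$ from the lattice.

The pairs $(\zeta,\zeta')$ on the torus for which both $\zeta\pm\zeta'$ are this far from the lattice form a compact set. On it, $c(\wp(\zeta),\wp(\zeta'))\le c_0$ for some $c_0<1$. Since $(1+\mathrm i)^8=16$, we have $f^{8j}(z_p)=\wp(16^jh(z_p))$, and likewise for $z_q$. So each of these indices contributes a factor at most $c_0$ to (5.4). $\square$

It remains to control the conditioning.

**Lemma 5.3.** *For every $\xi$ we have $H_K\succeq4^{-K-1}\kappa^{-2}I$ and $D_K(Q_0)\succeq2^{-8K}\kappa^{-2}I$.*

**Proof.** First consider the scalar form $q_0(u,v)=\frac14|v-zu|^2$, and put $q_k=\Psi^k(q_0)$. By Lemma 5.1 in dimension one, the trace of $q_k$ is $t_k=(|a_k|^2+|b_k|^2)/W_k$. Since
$$|a^2+b^2|^2+4|ab|^2\ge(|a|^2+|b|^2)^2,$$
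formulas (5.3) give $t_{k+1}\ge t_k/4$. Hence $t_k\ge4^{-k-1}$. This is the scalar case of the first bound.

Next, $E_1(q_k)(0,0,w)=t_k|w|^2$ and $E_1(q_k)(x,y,0)\le3t_k(|x|^2+|y|^2)$. The triangle inequality for this semidefinite form gives
$$|w|^2\le2t_k^{-1}E_1(q_k)(x,y,w)+6(|x|^2+|y|^2).\tag{5.5}$$

Fix $\mathbf w$, start the splitting from the pair $(0,0)$, and put $\mathcal E=D_K(q_0)(\mathbf w)$. Let $S_j$ be the sum of the squared norms of the pairs in generation $j$, so that $S_0=0$. The sum of $q_{K-j}$ over these pairs is at most $\mathcal E$, because $q_{K-j}$ is defined by minimizing over the later generations.

Apply (5.5) with $k=K-j-1$ to every pair in generation $j$, and use Lemma 2.1(b). We get
$$S_{j+1}\le3\,(7S_j+2\cdot4^K\mathcal E).$$
Thus $3^{-K}\|\mathbf w\|^2\le S_K\le84^K\mathcal E$, and so $D_K(q_0)\succeq2^{-8K}I$.

In the matrix case,
$$Q_0(u,v)\ge\|V^{-1}\|^{-2}\sum_p\tfrac14|\hat v_p-z_p\hat u_p|^2.$$
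All our constructions act separately on the coordinates of the right-hand side. Both claims now follow from Lemma 2.1(a) and $\|\hat u\|\ge\|u\|/\|V\|$. $\square$

**Theorem 5.1.** *Assume (5.1), let $0<\theta\le1/2$, and put $L=\log(\kappa/\theta)$. With $O(L)$ rounds, $O(L^{2+\eta})$ products and $O(L)$ bits, one can compute a Hermitian matrix $H$ whose eigenvalues lie between $e^{-O(L)}$ and $e^{O(L)}$. With probability at least $1-1/\kappa$, some column scaling $V_1$ of $V$ satisfies $V_1^*HV_1\approx_\theta I$.*

**Proof.** Take $K=8m$ with $m=\lceil CL\rceil$. By Lemma 5.2 and a union bound, with probability at least $1-1/\kappa$ all the ratios (5.4) with $p\neq q$ are at most $\theta/(8n)$. Then $W_K\approx_{\theta/4}\operatorname{diag}(W_K)$. By Lemma 5.1,
$$V^*H_KV=A_K^*W_K^{-1}A_K+B_K^*W_K^{-1}B_K\approx_{\theta/4}\Delta$$
for a positive diagonal matrix $\Delta$. Put $V_1=V\Delta^{-1/2}$.

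Let $\sigma=2^{-8K}\kappa^{-2}$. By Lemmas 2.1(b) and 5.3, the list $\mathbf w$ minimizing $E_K(Q_0)(x,y,\mathbf w)$ has norm at most $3^K\sigma^{-1}\|(x,y)\|$. Using the same list for $Q_0+tI$, we obtain
$$Q_K\preceq\Psi^K(Q_0+tI)\preceq Q_K+t\,3^K(1+9^K\sigma^{-2})I.$$
In view of the lower bound on $H_K$ in Lemma 5.3, some $t=e^{-O(L)}$ changes $H_K$ by a factor of at most $e^{\theta/4}$.

Apply Theorem 3.1 to $Q_0+tI$ with a sufficiently large $\beta=O(L)$. Let $H$ be the sum of the two diagonal blocks of the output. Then $H\approx_{\theta/2}H_K$, which proves the theorem. $\square$

## 6. The Complete Eigendecomposition

We keep assumption (5.1). Let $T=2^m$ be the least power of two exceeding $C\kappa^6$, and put $\theta=T^{-2}$. The algorithm has three steps.

**Step 1: a nearly normal matrix.** Compute $H$ by Theorem 5.1. Apply (3.2) with $D=H$, starting from a small multiple of $I$, to obtain $F$ with $F^*HF$ close to $I$. Put $N=F^{-1}MF$, and approximate it by $F^*HMF=(F^*HF)N$.

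**Step 2: approximate eigenvectors.** Draw $\varphi$ uniformly from $[0,2\pi]$, and let $S$ be the Hermitian part of $e^{\mathrm i\varphi}N$. Compute $G_k=\exp(\mathrm i2^kS)$ for $0\le k<m$ by a Taylor polynomial and repeated squaring.

For a coordinate vector $e_a$ and an integer $0\le\nu<T$, define
$$v_{a,\nu}=\prod_{k=0}^{m-1}\frac{I+e^{-2\pi\mathrm i\,2^k\nu/T}G_k}{2}\;e_a=\frac1T\sum_{j=0}^{T-1}e^{\mathrm ij(S-2\pi\nu I/T)}e_a.\tag{6.1}$$
Factor $k$ depends only on the lowest $m-k$ bits of $\nu$. Changing the highest of these bits changes the sign in front of $G_k$. We may therefore apply the factors in the order $k=m-1,\dots,0$, choosing one bit at a time.

To draw a sample, choose $a\in\{1,\dots,n\}$ and $\chi\in[0,1]$ uniformly, and start from $v=e_a$. At each stage let $v'$ and $v''$ be the two possible next vectors. If $\chi<\|v'\|^2$, continue with $v'$. Otherwise subtract $\|v'\|^2$ from $\chi$ and continue with $v''$.

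Draw $\lceil12n\ln\kappa\rceil$ independent samples simultaneously. Discard those with squared norm below $1/(6n)$, and normalize the others. From this list, keep each vector whose inner products with all earlier vectors of the list have modulus at most $1/2$. The kept vectors form the columns of $Z$.

**Step 3: refinement.** Write $Z^{-1}NZ=\Delta+R$, where $\Delta=\operatorname{diag}(d_p)$ is the computed diagonal. Starting from $Y=0$, apply the perturbation iteration (cf. [11])
$$Y\leftarrow\Omega\circ\big(Y\operatorname{diag}(R+RY)-R-RY\big).\tag{6.2}$$
Here $\circ$ is the entrywise product, $\Omega_{pp}=0$, and $\Omega_{pq}=1/(d_p-d_q)$ for $p\ne q$.

Return $\Delta+\operatorname{diag}(R+RY)$, the matrix $FZ(I+Y)$ with normalized columns, and the inverse of the latter. Inverses are computed by (3.1) from the normal equations.

**Theorem 6.1.** *Assume (5.1), let $0<\epsilon\le1/2$, and put $L=\log(\kappa/\epsilon)$. The algorithm uses $O(L)$ rounds, $O(L^{2+\eta})$ products, $n^2L^{O(1)}$ other operations, and numbers of $O(L)$ bits. With probability at least $1-3/\kappa$, its outputs are within $\epsilon$ of $\Lambda_0$, $V_0$ and $V_0^{-1}$, where $M=V_0\Lambda_0V_0^{-1}$, the matrix $\Lambda_0$ is diagonal, and $V_0$ has unit columns.*

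**Proof.** We use $CL$ bits, choosing this constant after all the others. The continuous random parameters are rounded like any other input. The symbols $F$ and $Z$ denote the computed matrices, while $N$ and $Z^{-1}NZ$ denote the exact similarity transforms that they define.

*Step 1.* By Lemma 3.1, $O(L)$ rounds make $\|F^*HF-I\|$ smaller than any prescribed constant power of $e^{-L}$. Thus $N$ is available to such accuracy.

If the event in Theorem 5.1 holds, the matrix $U_1=F^{-1}V_1$ satisfies $\|U_1^*U_1-I\|=O(\theta)$. Let $U$ be its unitary polar factor, with columns $u_p$. Since $N=U_1\Lambda U_1^{-1}$,
$$\|N-U\Lambda U^*\|=O(\theta).\tag{6.3}$$

*Step 2.* Put $s_p=\operatorname{Re}(e^{\mathrm i\varphi}\lambda_p)\in[-1,1]$. We have $\Pr(|\cos\varphi|\le x)\le x$. So, except with probability $n^2\kappa^{-3}\le1/\kappa$, the numbers $s_p$ are at mutual distances at least $\kappa^{-4}$.

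Consider first the ideal process, in which $S$ is replaced by $S_0=U\operatorname{diag}(s_p)U^*$ and there is no rounding. Formula (6.1) multiplies the component along $u_p$ by a number of modulus
$$\frac{|\sin(Tx/2)|}{T\,|\sin(x/2)|},$$
where $x\in[-\pi,\pi]$ is congruent to $s_p-2\pi\nu/T$. This modulus is at most $\pi/(T|x|)$, and it is at least $2/\pi$ when $|x|\le\pi/T$. At most one index $p$ has $|x|<\kappa^{-4}/2$. Hence every $v_{a,\nu}$ is within $O(\kappa^4/T)$ of a multiple of a single $u_p$.

The matrices $G_k$ are unitary, so $\|v'\|^2+\|v''\|^2=\|v\|^2$ at every stage. For fixed $a$, the values of $\chi$ leading to $\nu$ therefore form an interval of length $\|v_{a,\nu}\|^2$.

Now return to the computed process. By (6.3), $\|G_k-\exp(\mathrm i2^kS_0)\|=O(2^k\theta)$. Rounding errors are amplified by at most a fixed power of $T$, so they are covered by this bound. Along any fixed sequence of bits, the vectors thus differ from the ideal ones by $O(T\theta)=O(1/T)$. In particular, the computed process returns $\nu$ whenever $\chi$ lies in the ideal interval at distance at least $Cm/T$ from its ends.

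Fix $p$, and let $\nu_p$ give the grid point nearest to $s_p$. Call $a$ *good* if $|U_{ap}|^2\ge1/(2n)$. The sum of $|U_{ap}|^2$ over good indices is at least $1/2$.

For good $a$, the ideal vector $v_{a,\nu_p}$ has squared norm at least $(4/\pi^2)|U_{ap}|^2$. By the choice of $T$, the computed process returns $\nu_p$ with probability at least $|U_{ap}|^2/3$. The returned vector then has squared norm at least $1/(6n)$ and is close to a multiple of $u_p$.

Each sample therefore finds $u_p$ with probability at least $1/(6n)$. The probability that some $u_p$ is missed by all samples is at most $n\kappa^{-2}\le1/\kappa$.

Every normalized sample is within $O(\sqrt n\,\kappa^4/T)$ of a unit multiple of some $u_p$. So the last test keeps exactly one vector for each $p$. After reordering the eigenvalues and adjusting the phases of the $u_p$, we have $\|Z-U\|_F=O(n\kappa^4/T)$ in the Frobenius norm. With (6.3) and $T\ge C\kappa^6$, this gives
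$$\|Z^{-1}NZ-\Lambda\|_F\le\frac1{80\kappa}.$$

*Step 3.* It follows that $\|R\|_F\le1/(40\kappa)$ and $|\Omega_{pq}|\le2\kappa$. On the ball $\|Y\|_F\le1/2$, the right-hand side of (6.2) has Frobenius norm at most $\frac92\kappa\|R\|_F<1/2$. Its Lipschitz constant there is at most $6\kappa\|R\|_F<1/2$.

So (6.2) is a contraction, and its rounding errors sum geometrically. In $O(L)$ loops it approaches its fixed point within any prescribed constant power of $e^{-L}$. The fixed point has zero diagonal, and (6.2) rearranges to
$$(\Delta+R)(I+Y)=(I+Y)\big(\Delta+\operatorname{diag}(R+RY)\big).$$
Hence the columns of $FZ(I+Y)$ form a basis of eigenvectors of $M$.

The singular values of $F$ lie between $e^{-O(L)}$ and $e^{O(L)}$, while $Z$ and $I+Y$ are well conditioned. Forming and normalizing these columns therefore amplifies errors by only $e^{O(L)}$.

For an eigenvector matrix $V_0$ with unit columns, the rows of $V_0^{-1}$ have the norms of the spectral projectors, which are at most $\kappa$. Thus $\|V_0\|\,\|V_0^{-1}\|\le n\kappa$, and Lemma 3.1 supplies the inverse in $O(L)$ rounds.

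*Cost.* Step 1 is covered by Theorem 5.1 and Lemma 3.1. In Step 2, one product with $G_k$ serves $n$ samples. So this step, including all inner products, takes $O(L)$ rounds and $O(L^2)$ products. Step 3 takes $O(L)$ products. $\square$

For arbitrary inputs we use the following result of Banks, Garza-Vargas, Kulkarni and Srivastava [3, Theorem 1.4]. Let $\|A\|\le1$ and $0<\gamma<1/2$, and let $G$ have independent centered complex Gaussian entries of variance $1/n$. With probability at least $1-12/n$, we have $\|G\|\le4$, and $A+\gamma G$ has eigenvector condition number at most $n^2/\gamma$ and eigenvalue gaps at least $\gamma^4/n^5$.

**Theorem 6.2.** *Let $A\in\mathbb C^{n\times n}$, $n\geq 2$, $\|A\|\le1$ and $0<\delta\le1/2$. Put $L=\log(n/\delta)$. Within the cost bounds of Theorem 6.1, one can compute a matrix $\widetilde V$ and a diagonal matrix $\widetilde\Lambda$ such that, with probability at least $1-13/n$,*
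$$\|A-\widetilde V\widetilde\Lambda\widetilde V^{-1}\|\le\delta,\qquad\|\widetilde V\|\,\|\widetilde V^{-1}\|\le(n/\delta)^{O(1)}.$$

**Proof.** Take $\gamma=\delta/8$ and $M=(A+\gamma G)/2$. On the event just described, $\|A-2M\|\le\delta/2$, and (5.1) holds with $\kappa=2n^5/\gamma^4$. Apply Theorem 6.1 with $\epsilon=\delta/(Cn^2\kappa^2)$ and double the eigenvalues. The bounds follow from $\|V_0\|\le\sqrt n$ and $\|V_0^{-1}\|\le\sqrt n\,\kappa$. The total failure probability is at most $12/n+3/\kappa\le13/n$. $\square$

## 7. Computational Efficiency

The number of rounds in Theorem 4.1 has the least possible order, however many products are allowed in a round. The proof is the usual degree argument.

**Theorem 7.1.** *Let $\kappa\ge2$ and $0<\epsilon\le1/4$. A scheme with fixed coefficients that computes $P$ within $\epsilon$ for all pencils satisfying (4.1) needs at least*
$$\tfrac12\log_2\kappa+\log_2\ln(1/\epsilon)-3$$
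*rounds.*

**Proof.** Take $A=\frac{1-x}2I$ and $B=\frac{1+x}2I$ with $x$ real and $1/\kappa\le|x|\le1$. Then (4.1) holds, with $P=I$ for $x>0$ and $P=0$ for $x<0$.

After $r$ rounds the output is $\pi_r(x)I$, where $\pi_r$ is a polynomial of degree at most $2^r$. Its modulus is at most $\epsilon$ on $[-1,-1/\kappa]$. Chebyshev's bound on the growth of a polynomial outside an interval gives
$$1-\epsilon\le|\pi_r(1/\kappa)|\le\epsilon\cosh\Big(2^r\operatorname{arccosh}\Big(1+\frac4{\kappa-1}\Big)\Big)\le\epsilon\exp\Big(\frac{2^{r+2}}{\sqrt\kappa}\Big).$$
Hence $2^r\ge\frac18\sqrt\kappa\,\ln(1/\epsilon)$. $\square$

Theorem 6.2 also translates into a bound on parallel time. Suppose that $\delta\ge n^{-O(1)}$. For any $\omega'>\omega$, a recursive bilinear algorithm multiplies matrices of $O(\log n)$-bit integers exactly in $O(\log n)$ parallel arithmetic steps, with $O(n^{\omega'})$ operations on $O(\log n)$-bit integers. The work between rounds fits within the same bounds.

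We thus diagonalize a general matrix, with backward error $\delta$, in $O(\log^2n)$ parallel arithmetic steps. The work is that of $O(\log^{2+\eta}n)$ matrix products. This is the parallel time that Pan and Reif [16] obtained for inverting a matrix with polynomially bounded condition number.

## 8. Concluding Comments

Measured in rounds of matrix multiplication, spectral projectors and the complete eigenvalue problem admit logarithmic bounds like the one known for inversion. Polylogarithmically many products and logarithmic precision suffice.

These bounds are asymptotic. We have not optimized the constants, and we report no numerical tests. The lower bound covers one projector and schemes with fixed coefficients. It does not cover the randomized algorithm of Section 6.

We have not shown that the *total* number of products can be made logarithmic. For a projector at fixed accuracy, a gap remains between $\log\kappa$ and roughly $\log^2\kappa$ products. Our results also leave undetermined the largest sequential efficiency index of a hyperpower iteration, the other question raised in [18].
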